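# The Size and the Price of the Free Lunch for Functions of Bounded Description Length

Claude

*Autonomous unpublished manuscript*

**Abstract.** Streeter showed that, for a wide range of $k$, a No Free Lunch result does not hold for the set $F_k$ of functions of description length at most $k$. He left open whether random search can be outperformed on this set under a natural measure. We determine by how much it can be outperformed in the mean rank of the first $m$ points evaluated. Let the domain have $N$ points, with $N$ large, fix a codomain of at least three values, and let $\ell=\lfloor\lg|F_k|\rfloor$. For $\lg N\le\ell\le\sqrt N$ and computable budgets $m\le\sqrt N$, the best mean rank is of order $\min\{1,\sqrt{\ell/(m\lg(2+m/\ell))}\}$, while that of random search is of constant order. We then determine the length of the shortest program that achieves a small computable target $\varepsilon$ lying at least a constant factor above this optimum. With unlimited time it is $\lg(1/\varepsilon)\pm O(1)$ bits. Under any computable time bound it is $\Omega(2^\ell m\lg(1/\varepsilon))$ bits, which is tight for large enough bounds. We also give matching bounds for the busy beaver running times in between.

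## 1 Introduction

When a No Free Lunch result [14] fails for a set of functions, we learn only that two algorithms differ by some amount under some performance measure. Streeter [12] proved such a failure for functions of bounded description length and for the Solomonoff-Levin distribution. He named two limitations of his theorems: they exhibit no algorithm that beats random or exhaustive search, and their performance measures need not be of practical interest. He also distinguished arbitrary search functions from computable ones.

This paper shows how far his result on bounded description length can be strengthened. We use a rank version of on-line performance, under the assumptions listed in Sect. 1.1. The best search function beats random and exhaustive search by a factor that can be a power of the size of the search space, and we find this factor up to a constant. No such factor is available under the Solomonoff-Levin distribution, so Streeter's two classes behave differently. The advantage has a price, however. A program that obtains it must either be exponentially long or run for longer than any computable bound, and we find the exchange rate between length and time.

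Section 2 develops the tool behind our lower bounds. Section 3 determines the size of the advantage, and Sect. 4 its price. Section 5 treats other performance measures. Sections 6 and 7 give limitations and conclusions.

### 1.1 Terminology

**Search Functions.** Let $X=\{0,\dots,N-1\}$ and $Y=\{0,\dots,q-1\}$, where $q\ge3$ is fixed. Low costs are preferred. A *trace* is a sequence of pairs $(x,y)\in X\times Y$ with distinct points $x$. A *search function* $A$ maps each trace of length less than $N$ to a point not yet visited. It need not be computable. Running $A$ on $f:X\to Y$ gives points $x_0,\dots,x_{N-1}$ and the *performance vector* $\langle f(x_0),\dots,f(x_{N-1})\rangle$. For stochastic methods, performance means expected performance. *Random search* visits $X$ in a uniformly random order.

**Description Length.** Fix a universal machine $U$ that takes a binary program and an auxiliary input, and that simulates any other machine when a suitable prefix is added to the program. Let $K(\cdot\mid\cdot)$ be plain Kolmogorov complexity on $U$. We take $K(f)$ to be the unconditional complexity of the table $\langle f(0),\dots,f(N-1)\rangle$. This differs from the definition in [12] by at most an additive constant. Put
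$$F_k=\{f\in Y^X:K(f)\le k\},\qquad \ell=\lfloor\lg|F_k|\rfloor,\qquad \pi=(N,k,\ell).$$
The set $F_k$ can be enumerated given $N$ and $k$. Counting programs gives $\ell\le k$. For $k\le N$, counting binary tables that end in a long run of zeros gives $\ell\ge k-2\lg N-O(1)$.

**Mean Rank.** The *rank* of a point is the fraction of the search space that is strictly better:
$$r_f(x)=|\{x':f(x')<f(x)\}|/N.$$
For a budget of $m$ evaluations, define
$$R(A,f)=\frac1m\sum_{t<m}r_f(x_t),\qquad R(A)=\frac1{|F_k|}\sum_{f\in F_k}R(A,f).$$
The value $R(A,f)$ depends only on the performance vector. It is De Jong's on-line performance [3], with costs replaced by ranks.

**Standing Assumptions.** We assume throughout that $N$ is sufficiently large, that $m$ is given by a total computable function of $\pi$, and that
$$\lg N\le\ell\le\sqrt N,\qquad 1\le m\le\sqrt N.$$
The condition on $\ell$ holds whenever $4\lg N\le k\le\sqrt N$, and then $\ell=\Theta(k)$. Constants may depend on $U$, on $q$, and on the computable functions named in a statement, but not on $N$ or $k$. We write
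$$u=m/\ell,\qquad \rho=\min\left\{1,\frac1{\sqrt{u\lg(2+u)}}\right\}.$$
The assumptions imply $\rho\ge N^{-1/4}$.

**Search Programs.** A *search program* for $\pi$ is a program that computes a search function when its auxiliary input is $\pi$ and the current trace. A different program may be used for each $\pi$, and programs may toss fair coins. The *running time* is the largest number of steps taken over all traces and coin tosses, and must be finite.

We measure long running times on the busy beaver scale. Let $B(j)$ be the largest integer $t$ with $K(t\mid\pi)\le j$, or $0$ if there is none. For every partial computable integer function $\varphi$ and every string $w$ at which it is defined,
$$\varphi(w,\pi)\le B(|w|+O(1)).\tag{1.1}$$
In particular, every computable time bound is at most $B(O(1))$, and a search program of length $b$ has running time at most $B(b+O(1))$.

### 1.2 Earlier Results

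We will use the following theorem of Schumacher, Vose, and Whitley [11].

**NFLP:** Let $\Pi$ be the set of all permutations of a function $f$. As the cost function ranges over $\Pi$, any search function produces each rearrangement of the table of $f$ exactly once.

Droste, Jansen, and Wegener [4] found differences between algorithms on very small classes of simple functions. Streeter's Hashing theorem [12] shows that $F_k$ is not closed under permutation for a wide range of $k$. The closest quantitative work is that of Everitt, Lattimore, and Hutter [5], on the Solomonoff-Levin distribution. They prove that there is a free lunch for optimization time, but only by a constant factor. They also prove a constant-factor limit for each computable deterministic algorithm under each decidable measure. Lattimore and Hutter [8] give an incomputable classifier that does well on compressible problems, and remark that optimization is harder to analyze. We know of no earlier tight bound for search on $F_k$.

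Our arguments borrow several ideas. Bounding the number of uncertain queries by their information content is standard in Bayesian active learning. A conflict between safe and informative actions gives square-root bounds of a similar shape in the apple tasting model of Helmbold, Littlestone, and Long [6]. Barzdin [1] showed that a computable time bound can increase description length exponentially. Legg [9] showed that predicting all sequences of complexity at most $n$ takes about $n$ bits of program when time is unlimited. The use of the leading bits of a count of halting programs, and their relation to busy beaver times, are also well known [2,13]. Our contribution is the matching upper and lower bounds for search in Theorems 3.2 and 4.3.

## 2 Planting Hard Functions in $F_k$

We have no explicit description of $F_k$. However, any effectively constructed family that is smaller by a suitable constant factor must lie inside it. The proof is a standard coding argument.

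**Lemma 2.1 ("Planting lemma").** Suppose a procedure, on input $(N,k,\lambda,d)$, enumerates at most $2^{\lambda-d}$ functions in $Y^X$. Then there is a constant $d\ge1$ such that, whenever $F_k$ is nonempty, every function enumerated on input $(N,k,\ell,d)$ belongs to $F_k$.

*Proof:* Given $k$ and $d$, run all programs of length at most $k$ in parallel. Record the distinct tables they output, for all domain sizes at once. There are fewer than $2^{k+1}$ of these. Whenever the number of recorded tables of size $N$ reaches a power $2^\lambda$, start the procedure on $(N,k,\lambda,d)$.

If $w\ge1$ tables of size $N$ are eventually recorded, the runs started for this $N$ list fewer than $2^{1-d}w$ functions. Hence fewer than $2^{k+2-d}$ functions are listed altogether. Each is determined by a self-delimiting code for $d$, followed by its position in the combined list written in exactly $k+2-d$ bits. The value of $k$ is recovered from the length. The description length of each listed function is therefore at most $k-d+2\lg d+O(1)$, which is at most $k$ for a large enough constant $d$. □

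We will describe such procedures only for the true value of $\ell$. On other inputs they follow the same instructions, and are stopped before they exceed $2^{\lambda-d}$ outputs. The procedure determines $d$, and $N$ is taken large afterwards.

Our main hard families come from the following distribution. Call the first $\lceil N/2\rceil$ points *safe* and the others *risky*. Under $Q_\delta$, each safe point has cost 1. Each risky point independently has cost 0 with probability $\delta$, and cost 2 otherwise. A *hit* is an evaluation that returns 0.

Call a function of this form *regular* if it has at least $\delta N/4$ zeros. On a regular function, every point of nonzero cost has rank at least $\delta/4$, and every point of cost 2 has rank at least $1/2$.

**Lemma 2.2.** Let $N^{-1/4}/64\le\delta\le1/16$ and $s\le2^\ell$. With probability $1-o(1)$, $s$ independent draws from $Q_\delta$ are regular and distinct.

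*Proof:* By the Chernoff bound, a draw fails to be regular with probability $\exp(-\Omega(\delta N))$. Two draws coincide with probability $(1-2\delta(1-\delta))^{\lfloor N/2\rfloor}=\exp(-\Omega(\delta N))$. Since $\delta N=\Omega(N^{3/4})$ and $s^2\le2^{2\sqrt N}$, a union bound completes the proof. □

## 3 The Size of the Free Lunch

We first describe a search function based on Bayesian learning. Some of its choices are left open, because Sect. 4 will use this freedom to shorten its program.

Let $P$ be a distribution on fewer than $2^{\ell+1}$ functions, and let $\rho\le\delta\le1/8$. Given a trace $T$ of positive probability, let $g_T(x)$ be the most probable cost of $x$, with ties going to the smaller cost. Call $x$ *uncertain* if $P(f(x)\ne g_T(x)\mid T)>\delta$. Visited points are never uncertain. A *$(P,\delta)$-learner* is a deterministic search function that acts as follows.

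1. **Explore.** While the trace is shorter than $m$ and at least $\delta N$ points are uncertain, evaluate an uncertain point.
2. **Commit.** Suppose exploration ends at a trace $T$ shorter than $m$. Let $X_T$ be the set of points that are neither visited nor uncertain. Sort $X_T$ by $g_T$, breaking ties by index, and let $S_T(\beta)$ denote its first $\lceil\beta N\rceil$ points. Choose $\beta_T\in[\delta,1/2]$ and a list of $m$ points from $S_T(\beta_T)$. Evaluate this list in order, whatever costs are observed.

In all other situations the learner evaluates the least unvisited point. Since $m\le\sqrt N\le\delta N$, we have $|X\setminus X_T|\le2\delta N$, so step 2 is always possible.

Let $\nu(f)$ be the number of exploring steps taken on $f$. If the learner commits at $T$ when run on $f$, put $\beta(f)=\beta_T$ and $\Delta(f)=\Delta_T(f)$, where
$$\Delta_T(f)=|\{x\in X_T:f(x)\ne g_T(x)\}|/N.$$
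If it does not commit, put $\beta(f)=\Delta(f)=0$.

**Lemma 3.1.** Every $(P,\delta)$-learner $A$ satisfies
$$\mathbf E_P[\nu]\le4\delta m,\qquad \mathbf E_P[\Delta]\le\delta,\qquad \mathbf E_P\big[\max\{0,R(A,f)-\beta(f)\}\big]\le8\delta.$$

*Proof:* At an exploring step, the most probable outcome has conditional probability $p<1-\delta$. If $p\ge1/2$, the entropy of the outcome is at least the binary entropy of $\delta$. If $p<1/2$, it is at least 1. In both cases it is at least $\delta\lg(1/\delta)$.

The sequence of exploring outcomes, padded with blanks to length $m$, is a function of $f$. Its entropy is thus at most $\ell+1\le2\ell$, and the chain rule gives
$$\mathbf E_P[\nu]\cdot\delta\lg(1/\delta)\le2\ell.$$
Since $\rho\le1/8$, we have $u\ge2$, and hence $\lg(1/\rho)\ge\frac12\lg(2+u)$. The function $x^2\lg(1/x)$ increases on $(0,1/8]$, so
$$\delta^2\lg(1/\delta)\ge\rho^2\lg(1/\rho)\ge\frac{\ell}{2m}.$$
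The last two displays give the first claim. The second holds because no point of $X_T$ is uncertain.

For the third, let $x\in S_T(\beta_T)$ and suppose $f(x)=g_T(x)$. Any point $x'$ with $f(x')<f(x)$ either lies outside $X_T$, or is counted by $\Delta_T(f)$, or precedes $x$ in the ordering of $X_T$. Hence every $x\in S_T(\beta_T)$ satisfies
$$r_f(x)\le\beta_T+2\delta+\Delta_T(f)+\mathbf 1[f(x)\ne g_T(x)].$$
Given $T$, each of the last two terms has expectation at most $\delta$. The exploring steps add at most $\nu/m$ to $R(A,f)$. The expected excess over $\beta(f)$ is therefore at most $2\delta+\delta+\delta+4\delta$. □

**Theorem 3.2.** Under the standing assumptions:

(a) Some search function has $R(A)\le9\rho$.

(b) Every search function, deterministic or stochastic, has $R(A)=\Omega(\rho)$.

(c) Every method that chooses its points without regard to the observed costs has $R(A)=\Omega(1)$. This includes random search and exhaustive search in any order.

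*Proof:* (a) If $\rho>1/8$ there is nothing to prove. Otherwise apply Lemma 3.1 with $P$ uniform on $F_k$ and $\beta_T=\delta=\rho$.

(b) By averaging, it suffices to treat deterministic $A$. Compute from $\pi$ a rational $\delta\in[\rho/64,\rho/32]$, and put $n=\lceil\delta m\rceil$ and $s=2^{\ell-d}$. From $\rho^2u\le1/\lg(2+u)$ and $1/\rho\le2+u$ we get
$$\delta^2m\lg(1/\delta)\le\frac{\rho^2u\ell}{1024}\big(5+\lg(1/\rho)\big)\le\frac{6\ell}{1024}.$$

A *pattern* assigns costs in $\{0,2\}$ to some $n$ risky points. Call it *sparse* if it has at most $4\delta n$ zeros. Since $n\le\delta m+1$, a draw from $Q_\delta$ agrees with a given sparse pattern with probability at least
$$\delta^{4\delta n}(1-\delta)^n\ge2^{-5\delta n\lg(1/\delta)}\ge2^{-30\ell/1024-1}\ge2^{-\ell/8}.$$

Draw $s$ functions independently from $Q_\delta$. The expected number that agree with a given sparse pattern is at least $2^{7\ell/8-d}\ge2^{-d}N^{7/8}$. By the Chernoff bound, the actual number falls below half its expectation with probability at most $\exp(-2^{-d-3}N^{7/8})$. There are at most $(2N)^{\sqrt N}$ patterns.

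A union bound and Lemma 2.2 now give a set $W$ of $s$ regular functions in which every sparse pattern has frequency at least half its $Q_\delta$-probability. This property is decidable, so a procedure can output the first such set. By Lemma 2.1, $W\subseteq F_k$ for a suitable constant $d$.

Run $A$ until it has evaluated $n$ risky points, continuing past the budget if necessary. The patterns that can be observed in this way partition the support of $Q_\delta$, and a function produces one of them exactly when it agrees with it. Under $Q_\delta$ the observed number of zeros has mean $\delta n$. By Markov's inequality, the observed pattern is sparse with probability at least $3/4$. It is therefore sparse for at least $3/8$ of the members of $W$.

Let $f$ be such a member. If at least $n$ of the first $m$ evaluations are risky, then at least $n/2$ of them have cost 2, and $R(A,f)\ge n/(4m)\ge\delta/4$. Otherwise at least $m/2$ of them are safe, and $R(A,f)\ge\delta/8$. Since $|W|/|F_k|>2^{-d-1}$,
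$$R(A)\ge2^{-d-1}\cdot\frac38\cdot\frac\delta8=\Omega(\rho).$$

(c) Apply (b) with the budget $m=1$, for which $\rho=1$. It shows that the average of $r_f(x)$ over $F_k$ is at least a positive constant, the same for every $x$. Now average over the points that the method chooses. □

### 3.1 Discussion

By Theorem 3.2, the best search function beats random search by a factor of $\Theta(1/\rho)$. This factor is unbounded exactly when $m/\ell$ is unbounded. It reaches $\Theta(N^{1/4})$ for $k=4\lceil\lg N\rceil$ and $m=\lfloor\sqrt N\rfloor$.

As an illustration, take the 500-byte chromosomes considered in [12], with $\ell=10^6$ and $m=10^{12}$. Part (a) guarantees a mean rank of at most about $0.002$.

Nothing comparable holds for the Solomonoff-Levin distribution $P_U$, as the dominance argument of [5] shows. The distribution $P_U$ dominates every lower semicomputable semimeasure up to a constant factor [10]. One such semimeasure gives each $f\in Y^X$ the weight $q^{-N}P_U(Y^X)$. Hence $P_U$, conditioned on $Y^X$, is at least a constant multiple of the uniform distribution. Under the uniform distribution, NFLP implies that every evaluation has expected rank $\frac{N-1}{N}\cdot\frac{q-1}{2q}$. So every search function has mean rank $\Omega(1)$ under $P_U$, for every budget.

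## 4 The Price of the Free Lunch

The learner in Theorem 3.2(a) knows the set $F_k$. We now ask how much of this knowledge a program must carry. In this section $\varepsilon=2^{-a}$, where $a$ is a positive integer given by a total computable function of $\pi$, and we assume
$$\varepsilon\ge64\rho.$$
This implies $a\le\ell/4$. Let $L(\varepsilon,t)$ be the least length of a search program with running time at most $t$ and mean rank at most $\varepsilon$ on $F_k$. If there is no such program, let $L(\varepsilon,t)=\infty$.

**Theorem 4.1.** Let $j\ge0$ be an integer given by a total computable function of $\pi$. There are constants $c>0$ and $C\ge1$ such that, whenever $i=\min\{j,a-C\}$ is nonnegative,
$$L(\varepsilon,B(i))\ge c\,2^{\ell-i}\,m\,(a-i).$$

*Proof:* Given $\pi$ and $d$, put
$$i=\min\{j,a-d-9\},\quad \delta=2^{i+d+5-a},\quad s=2^{\ell-d-i-1},\quad b=\frac{ms}8\lg\frac1\delta.$$
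If $i<0$, our procedure outputs nothing. Otherwise $N^{-1/4}\le\varepsilon\le\delta\le1/16$.

Draw $s$ functions independently from $Q_\delta$, and run a fixed deterministic search program for $m$ steps on each. Let $H$ be the total number of hits. Given all earlier observations, each evaluation is a hit with probability at most $\delta$. Therefore $\mathbf E[\delta^{-H}]\le2^{ms}$. For a program that tosses coins, let $H$ be the number of hits averaged over the coins. The same bound then follows from Jensen's inequality. By Markov's inequality,
$$\Pr[H\ge ms/2]\le(4\delta)^{ms/2}\le\delta^{ms/4}=2^{-2b}.$$

There are fewer than $2^{b+1}$ programs of length at most $b$, and $b\to\infty$ with $N$. By a union bound and Lemma 2.2, for each $t$ there is a set of $s$ regular functions on which every search program of length at most $b$ and running time at most $t$ has $H<ms/2$. Given $t$, this property is decidable. Let $W_t$ be the first set that has it.

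Our procedure enumerates all $t$ with $K(t\mid\pi)\le i$, and outputs $W_t$ for each. It outputs fewer than $2^{i+1}s=2^{\ell-d}$ functions. By Lemma 2.1, all of them lie in $F_k$ for a suitable constant $d$. If $B(i)=0$, no program meets the time bound. Otherwise $B(i)$ is one of the enumerated values of $t$.

Let $A$ have length at most $b$ and running time at most $B(i)$. On $W_{B(i)}$, more than half of its evaluations in expectation have rank at least $\delta/4$. Thus
$$R(A)>\frac{s}{2^{\ell+1}}\cdot\frac\delta8=\varepsilon.$$
It follows that $L(\varepsilon,B(i))>b=2^{\ell-i-d-4}\,m\,(a-i-d-5)$. Since $a-i\ge d+9$, the last factor is at least $4(a-i)/(d+9)$. The theorem holds with $C=d+9$ and $c=2^{-d-2}/(d+9)$. □

To match this bound, we let the program enumerate as much of $F_k$ as its time allows, and store a table for the rest. The difficulty is that the stored functions may be hard to tell apart from the enumerated ones. The table can afford only moderately good points for the former, while the latter need much better ones.

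**Theorem 4.2.** There are a constant $C$ and a total computable function $\tau_0$ such that deterministic programs achieve the following bounds.

(a) $L(\varepsilon,B(a+C))\le a+C$.

(b) $L(\varepsilon,B(j+C))\le C\,2^{\ell-j}\,m\,(a-j)$ for every integer $j$ with $0\le j<a$.

(c) $L(\varepsilon,\tau_0(\pi))\le C\,2^\ell\,m\,a$.

*Proof:* Put $\delta=\varepsilon/64$, so that $\rho\le\delta\le1/8$. As in Lemma 3.1 we have $u\ge2$, and hence $\lg N\le\ell\le m$.

For $j\le\ell$, the number $z=\lfloor|F_k|/2^{\ell-j}\rfloor$ has exactly $j+1$ binary digits. Let $G$ consist of the first $z2^{\ell-j}$ functions in the enumeration of $F_k$, and let $D=F_k\setminus G$. Then $G$ is nonempty and can be computed from $z$ and $\pi$. Also,
$$|D|<2^{\ell-j}\le2^{-j}|F_k|.$$
The *default* choices for a learner are to explore the least uncertain point, and to commit with $\beta_T=\delta$ to the first $m$ points of $S_T(\delta)$.

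(a) Take $j=a+1$. The program stores $z$, from which it recovers $a$ and $G$. It runs the default learner for the uniform distribution on $G$. By Lemma 3.1, its mean rank on $F_k$ is at most $9\delta+2^{-j}\le\varepsilon$. Its length is $a+O(1)$, and (1.1) bounds its running time.

(b) Give each member of $G$ weight 1 and each member of $D$ weight $2^j$, and normalize to obtain $P$. The total weight is at most $2|F_k|$, so
$$\frac1{|F_k|}\le2P(f)\ \text{ for } f\in F_k,\qquad P(f)\ge2^{j-\ell-2}\ \text{ for } f\in D.\tag{4.1}$$
Put $\eta=2^{j-a-1}$, so that $\delta\le\eta\le1/4$. We construct a $(P,\delta)$-learner.

Call a trace *marked* if the learner explores or commits at that trace when run on some member of $D$. At any other trace where it explores or commits, no member of $D$ is consistent with the observations. The posterior there is uniform on the consistent members of $G$, so the program can compute the default choice for itself. Only the choices at marked traces need to be stored.

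*The marked tree.* There are at most $|D|$ marked committing traces. By (4.1) and Lemma 3.1, whatever choices we make, the number of marked exploring traces is at most
$$\sum_{f\in D}\nu(f)\le2^{\ell-j+2}\,\mathbf E_P[\nu]\le16\,\delta m\,2^{\ell-j}.\tag{4.2}$$
The marked traces form a tree whose edges are labeled by costs. Its shape and the type of each node take $O(1)$ bits per node, since $q$ is fixed.

*Exploring choices.* We make these in order of trace length. Consider the marked exploring traces of one length. There are at most $|D|$ of them, and each has at least $\delta N$ uncertain points. By averaging, some point is uncertain for at least a fraction $\delta$ of these traces. Append that point to a list, assign it to those traces, and repeat with the remaining traces.

After $h$ rounds, at most a fraction $(1-\delta)^h$ of the traces remain. So the list has $O(\ell/\delta)$ entries, and the mean position of the point assigned to a trace is at most $1/\delta$. We store these positions in unary, which by (4.2) takes $O(2^{\ell-j}m)$ bits in all.

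The lists for all $m$ lengths take $O(m(\ell/\delta)\lg N)$ bits. This is also $O(2^{\ell-j}m)$, because $(\ell/\delta)\lg N\le\ell^22^{\ell/4}$ and $j\le\ell/4$.

*Committing choices.* At a marked committing trace $T$, let $f_T$ be a member of $G$ that minimizes $\Delta_T$. Put
$$\gamma=2\delta+\Delta_T(f_T),\qquad \beta_T=\min\{\eta,2\gamma\}.$$
We claim that there is an ordering of $X$, described by $O(\ell)$ bits, with an initial segment in which $S_T(\beta_T)$ has density at least $\eta$ and at least $m$ members.

If $\beta_T=\eta$, take the whole of $X$ in its natural order. Otherwise $\gamma<1/8$, and we sort $X$ by $f_T$, breaking ties by index. This ordering is described by the position of $f_T$ in $G$.

To prove the claim in this second case, let $I=\{x\in X_T:f_T(x)=g_T(x)\}$. Then $|X\setminus I|\le\gamma N$, and the orderings by $f_T$ and by $g_T$ agree on $I$. Consider the first $\lceil\gamma N\rceil\ge m$ points of $I$. In the ordering of $X_T$ by $g_T$, they lie within the first $\lceil\gamma N\rceil+\Delta_T(f_T)N\le\lceil2\gamma N\rceil$ positions, so they belong to $S_T(\beta_T)$. In the ordering of $X$ by $f_T$, they lie within the first $2\lceil\gamma N\rceil$ positions. The density in that segment is at least $1/2\ge\eta$, as claimed.

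Cut the segment into blocks of length $2m/\eta$, the last possibly shorter. Some block contains $m$ members of $S_T(\beta_T)$. This is clear if there is only one block. Otherwise a segment of length $w$ has at most $w\eta/m$ blocks and at least $w\eta$ members, and the pigeonhole principle applies.

We commit to $m$ such points in one block, storing the ordering, the start of the block, and the subset chosen. The number of bits needed is
$$O(\ell+\lg N)+\lg\binom{2m/\eta}{m}=O(m\lg(1/\eta))=O(m(a-j)).$$
The whole program consists of a fixed interpreter, the numbers $a$ and $z$, and the stored table. Its length is $O(2^{\ell-j}m(a-j))$.

*Performance.* For $f\in G$ we have $\beta(f)\le4\delta+2\Delta(f)$. This follows from the choice of $f_T$ at marked traces and from the default at the others. For $f\in D$ we have $\beta(f)\le\eta$. By (4.1), the uniform average of a nonnegative quantity is at most twice its expectation under $P$. Lemma 3.1 now gives
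$$R(A)\le16\delta+(4\delta+4\delta)+2^{-j}\eta=24\delta+\varepsilon/2\le\varepsilon.$$

*Running time.* Let the interpreter return the least unvisited point whenever its data are malformed or prescribe no legal move. Its only unbounded search is then the enumeration of $G$. With the correct $z$, it halts for every table, every value of $a$, and every trace. We have $a\le\ell$, and the length of our table is bounded by a computable function of $\pi$. The maximum running time over all these possibilities is thus a partial computable function of $(z,\pi)$, defined at the correct $z$. By (1.1), it is at most $B(j+O(1))$.

(c) Use the construction of (b) with $G$ empty, $D=F_k$, $P$ uniform, and $\beta_T=\eta=\varepsilon/2$ at every committing trace. There are at most $4\delta m|F_k|$ marked exploring traces and at most $|F_k|$ marked committing traces. The same encoding takes $O(2^\ell ma)$ bits, and Lemma 3.1 gives $R(A)\le8\delta+\eta\le\varepsilon$. The interpreter now performs no enumeration, so its running time has a total computable bound $\tau_0(\pi)$. □

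Together these two theorems determine the price.

**Theorem 4.3.** Under the standing assumptions, let $a$, $j$, and $\tau$ be total computable integer functions of $\pi$, with $a\ge1$, $j\ge0$, and $\varepsilon=2^{-a}\ge64\rho$. There is a constant $C$ for which the following hold.

(a) If $a\ge C$, then $L(\varepsilon,\tau)=\Omega(2^\ell ma)$. If also $\tau\ge\tau_0$, then $L(\varepsilon,\tau)=\Theta(2^\ell ma)$.

(b) If $C\le j\le a-C$, then $L(\varepsilon,B(j))=\Theta(2^{\ell-j}m(a-j))$.

(c) If $t\ge B(a+C)$, then $|L(\varepsilon,t)-a|\le C$.

*Proof:* The upper bounds come from Theorem 4.2. For (b) we apply it with $j$ reduced by a constant, which changes the bound by a constant factor. The lower bound in (b) is Theorem 4.1. For (a), use (1.1) to choose a constant $j_0$ with $\tau\le B(j_0)$, and apply Theorem 4.1 with $j=j_0$.

For the lower bound in (c), apply Theorem 4.1 with $j=a$, so that $i=a-O(1)$. We may assume $i\ge0$. By (1.1), there is a constant $c_0$ such that every search program of length at most $i-c_0$ runs in time $B(i)$. If such a program had mean rank at most $\varepsilon$, its length would be at least $c2^{\ell-i}\ge c2^{3\ell/4}>a$, a contradiction. □

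**Table 1.** Length of the shortest search program with mean rank at most $\varepsilon$ on $F_k$, under the hypotheses of Theorem 4.3

| Time allowed for choosing a point | Program length in bits |
|---|---|
| Any computable bound $\tau\ge\tau_0$, with $\varepsilon\le2^{-C}$ | $\Theta(2^\ell m\lg(1/\varepsilon))$ |
| $B(j)$, for $C\le j\le\lg(1/\varepsilon)-C$ | $\Theta(2^{\ell-j}m(\lg(1/\varepsilon)-j))$ |
| At least $B(\lg(1/\varepsilon)+C)$ | $\lg(1/\varepsilon)\pm O(1)$ |

The first row is of the same order as the cost of listing $m$ good points separately for every function in $F_k$. Each step up the busy beaver scale then roughly halves the length, until it is of order $\varepsilon2^\ell m$. This is still exponential in $\ell$. A constant number of further steps reduces it to about $\lg(1/\varepsilon)$.

## 5 Other Performance Measures

The need for long programs is not peculiar to mean rank. For a performance measure $M$, let $M_O(A)$ be the average performance of $A$ over $F_k$, with small values preferred.

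**Theorem 5.1.** Let $M$ take rational values in $[0,1]$ and be computable from $\pi$ and the performance vector. Let $\tau$ be a total computable function. There is a constant $c>0$ such that every search program $p$ with running time at most $\tau(\pi)$ satisfies
$$M_O(p)\ge c\,M_O(\text{random search})-\frac{|p|+2}{|F_k|}.$$

*Proof:* Let $\mu(f)$ be the expected performance of random search on $f$. It is constant on each permutation class. By NFLP, it equals the average performance of any search program on that class.

Sort the classes by decreasing $\mu$, and form a set $W$ of $s=2^{\ell-d}$ functions with the largest values of $\mu$. It consists of some whole classes and $s'$ members of one further class $\Pi$, which we choose at random without replacement.

Let $Z$ be the total performance of $p$ on these $s'$ members. Hoeffding [7, Theorem 4] showed that the expectation of a continuous convex function of a sample sum is no larger without replacement than with replacement. Since $e^{-y}\le1-y/2$ on $[0,1]$, this gives $\mathbf E[e^{-Z}]\le e^{-s'\mu(\Pi)/2}$. Hence
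$$\Pr\big[Z<s'\mu(\Pi)/2-|p|-2\big]\le e^{-|p|-2}.$$

Summed over all binary programs, the right side is $e^{-2}/(1-2/e)<1$. So some choice of $W$ avoids these events for every search program with running time at most $\tau(\pi)$. This property is decidable, since the event is impossible when $|p|>s$. By Lemma 2.1, the first such $W$ lies in $F_k$ for a suitable constant $d$.

The average of $\mu$ over $W$ is at least its average over $F_k$. The total performance of $p$ on $W$ is therefore at least $(s/2)M_O(\text{random search})-|p|-2$. Dividing by $|F_k|<2^{\ell+1}$ proves the theorem with $c=2^{-d-2}$. □

On the other hand, the unbounded advantage of Theorem 3.2 does not extend to optimization time. The needle-in-a-haystack argument of [5] carries over to $F_k$.

**Theorem 5.2.** Under the standing assumptions, every search function needs $\Omega(N)$ evaluations on average over $F_k$ to find a point of minimum cost.

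*Proof:* Let $n=2^{\lfloor\lg N\rfloor-d}$. Consider the functions that have cost 0 at exactly one of the first $n$ points, arbitrary costs in $\{1,2\}$ on the last $\ell-\lfloor\lg N\rfloor$ points, and cost 1 elsewhere. There are $2^{\ell-d}$ of them, so by Lemma 2.1 they form a constant fraction of $F_k$ for a suitable $d$. For each setting of the last points, the zero is equally likely to be at any of $n$ places. Finding it takes at least $n/2=\Omega(N)$ evaluations on average. □

## 6 Limitations

Our theorems hold for every choice of $U$, but the constants in the lower bounds depend on $U$ and may be very small. The results describe growth rates, and do not rule out a useful constant-factor advantage for a practical algorithm.

We have assumed a fixed codomain of at least three values, the ranges of $\ell$ and $m$ given in Sect. 1.1, and computable choices of $m$, $a$, and $j$. We claim no tightness outside these conditions. Programs receive $\pi$ free of charge, which matters for the last row of Table 1. The drop to that row is located only to within a constant number of steps of $j$.

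Finally, $F_k$ places no limit on the time needed to evaluate a cost function, and the functions planted in Sects. 3 and 4 are found by very slow searches. Those lower bounds do not apply to classes of functions that are both short and fast.

## 7 Summary and Conclusions

Under the assumptions above, functions of bounded description length admit a free lunch for a natural performance measure. The best search function beats random and exhaustive search in mean rank by a factor of order $\max\{1,\sqrt{(m/\ell)\lg(2+m/\ell)}\}$, whereas the Solomonoff-Levin distribution allows only a constant factor. With unlimited time, a program of $\lg(1/\varepsilon)+O(1)$ bits reaches mean rank $\varepsilon$ for targets down to a constant multiple of the optimum. Under a computable time bound, and for small $\varepsilon$, no program that does so is shorter by more than a constant factor than a table of good points for every function in the class.

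## References

1. J.M. Barzdin. Complexity of programs to determine whether natural numbers not greater than $n$ belong to a recursively enumerable set. *Soviet Mathematics Doklady*, 9:1251–1254, 1968.
2. L. Bienvenu, D. Desfontaines, and A. Shen. Generic algorithms for halting problem and optimal machines revisited. arXiv:1505.00731, 2015.
3. K.A. De Jong. *An Analysis of the Behavior of a Class of Genetic Adaptive Systems*. Ph.D. thesis, University of Michigan, 1975.
4. S. Droste, T. Jansen, and I. Wegener. Perhaps not a free lunch but at least a free appetizer. In *Proc. 1999 Genetic and Evolutionary Computation Conf.*, 1999, pp. 833–839.
5. T. Everitt, T. Lattimore, and M. Hutter. Free lunch for optimisation under the universal distribution. In *Proc. 2014 IEEE Congress on Evolutionary Computation*, 2014. arXiv:1608.04544.
6. D.P. Helmbold, N. Littlestone, and P.M. Long. Apple tasting. *Information and Computation*, 161(2):85–139, 2000.
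7. W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.
8. T. Lattimore and M. Hutter. No free lunch versus Occam's razor in supervised learning. arXiv:1111.3846, 2011.
9. S. Legg. Is there an elegant universal theory of prediction? arXiv:cs/0606070, 2006.
10. M. Li and P. Vitányi. *An Introduction to Kolmogorov Complexity and Its Applications*, 3rd ed. New York: Springer; 2008.
11. C. Schumacher, M.D. Vose, and L.D. Whitley. The no free lunch and problem description length. In *Proc. 2001 Genetic and Evolutionary Computation Conf.*, 2001, pp. 565–570.
12. M.J. Streeter. Two broad classes of functions for which a no free lunch result does not hold. In *Proc. 2003 Genetic and Evolutionary Computation Conf.*, LNCS 2724, 2003, pp. 1418–1430.
13. N. Vereshchagin and A. Shen. Algorithmic statistics: forty years later. arXiv:1607.08077, 2016.
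14. D.H. Wolpert and W.G. Macready. No free lunch theorems for optimization. *IEEE Transactions on Evolutionary Computation*, 1(1):67–82, 1997.
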